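# Exact Spatiotemporal Reconstruction of Reaction–Diffusion Fields from d+1 Fixed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed reconstruction relies on the governing equation to supply what fixed sensors do not see. For the heat equation on the standard torus of dimension $d\ge2$ this cannot succeed, because every finite set of sensors misses some solution. We prove that a nonlinear reaction removes the obstruction. Consider $u_t=\Delta u+f(u)$, where $f$ is any nonlinear polynomial with a stable zero whose decay rate is irrational. One sensor, read during an arbitrarily short interval, determines every solution that relaxes to this zero from one side, up to an isometry fixing the sensor. Consequently, $d+1$ sensors in general position determine all such solutions exactly, and no $d$ sensors do. No genericity is assumed of the initial state. The result covers all Fisher–KPP solutions with values in $[0,1]$, and all Allen–Cahn solutions with values in $[-1,1]$ that tend to a pure phase. For the two-dimensional Allen–Cahn equation, it makes a physics-informed functional Tucker estimator consistent with three sensors.

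## 1 Introduction

A fixed sensor observes a field along a single line in space-time. Adding frames refines the record on that line but never samples another position. Whether finitely many records determine the field therefore depends on the governing equation.

Learned reconstructions are often accurate with very few sensors [2, 3]. The functional Tucker method PhysFTM of Liu et al. [1] imposes the equation at off-sensor points in order to constrain the observation null space. Its error bound, however, assumes independent samples from the whole domain and does not involve the equation. Its authors note that this sampling differs from their fixed-sensor protocol. It is left open whether the residual can eliminate the null space, and how many sensors this takes.

Linear theory is discouraging. For $d\ge2$ the Laplacian on the torus has unbounded multiplicities, so some eigenfunction vanishes at any given finite set of points. The linearization of a reaction–diffusion equation about any spatially constant solution is thus unobservable, whatever the number of sensors.

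We show that the nonlinear equation behaves differently. Two relaxing solutions have the same record at $x_0$ only if
$$v(t,x_0+Rx)=u(t,x_0+x)\qquad\text{for some }R\in O(d).$$

This paper makes three contributions. 1) We classify the solutions that one sensor cannot distinguish, in every dimension. 2) We show that the minimal number of fixed sensors is exactly $d+1$, with explicit positions that depend on neither the reaction nor the solution. 3) We deduce consistency of physics-informed Tucker reconstruction from fixed noisy sensors with missing frames.

## 2 Related Work

**Sparse reconstruction from sensor histories.** SHRED [2] reports accurate reconstructions from three sensors and motivates them by finite eigenfunction expansions. The analysis of STRIDE [3] assumes that point histories are stably injective on a finite-dimensional invariant set. We prove injectivity, though not a stability estimate, on an infinite-dimensional class.

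**Determining nodes.** Sufficiently dense nodes determine the long-time behavior of dissipative equations [4, 5] and support convergent observers [6]. The number of nodes used depends on the equation, and the conclusion is asymptotic. In one dimension, two nodes suffice for Ginzburg–Landau [7] and four for Kuramoto–Sivashinsky [8]. In higher dimensions, point values distinguish states on the attractor when their number is a sufficient multiple of its dimension [9]. These are the closest earlier results. Ours is exact, includes transients, and has a count that depends only on $d$.

**Nonlinearity in inverse problems.** Nonlinear interactions can reveal geometry and coefficients from measurements at one point [10, 11], using infinitely many chosen inputs. A single passive solution is used in [12], but it is observed on an open set. Here one passive solution is observed at finitely many points.

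**Tools.** We use long-time expansions of Foias–Saut type [13], Dirichlet quotients [14], and Butcher-type tree series [15]. Monodromy of higher variational equations comes from the theory of non-integrability [16]. Lie brackets are classical in nonlinear control [17], where they are also used to generate new Fourier modes [18].

## 3 Methodology

### 3.1 Problem setup

**Equation.** Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with functions regarded as periodic on $\mathbb R^d$. We study
$$u_t=\Delta u+f(u).\tag{1}$$
A bounded classical solution on $(0,\infty)\times\mathbb T^d$ is *admissible* if $u\le1$. An admissible solution is *relaxing* if $u(t,\cdot)\to1$ uniformly as $t\to\infty$.

**Sparse observations.** The support frames form a set $\mathcal T\subset(0,\infty)$ with an accumulation point in $(0,\infty)$. All other frames are missing. The *record* of $u$ at $x_0$ is $(u(t,x_0))_{t\in\mathcal T}$.

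### 3.2 Reconstruction analysis

**Theorem 1 (One sensor).** *Assume that 1) $f$ is a real polynomial of degree at least two; 2) $f(1)=0$; and 3) $a=-f'(1)$ is positive and irrational. Let $u$ be relaxing and $v$ admissible. Then $u$ and $v$ have the same record at $x_0$ if and only if there is $R\in O(d)$ with*
$$v(t,x_0+Rx)=u(t,x_0+x)\qquad\text{for all }t>0,\ x\in\mathbb R^d.$$

Call $x_0,\dots,x_d$ *independent* if $\pi$ and the $d^2$ coordinates of $x_1-x_0,\dots,x_d-x_0$ are linearly independent over $\mathbb Q$. Almost every choice is independent.

**Theorem 2 (Sensor complexity).** *Under assumptions 1)–3), a relaxing solution is determined among all admissible solutions by its records at $d+1$ independent sensors. For any $d$ sensors, there are two distinct relaxing solutions with the same records at all times. Their initial states have Tucker rank at most two in each mode.*

Both the nonlinearity and some condition on the positions are necessary.

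**Proposition 3 (Obstructions).** *Let $f(1)=0>f'(1)$. A finite set of sensors fails to distinguish some two relaxing solutions if either 1) $f$ is affine and $d\ge2$, or 2) the sensors lie on a grid $(2\pi/L)\mathbb Z^d$, $L\in\mathbb N$.*

### 3.3 Proof strategy

**Separating time scales.** A relaxing solution has an asymptotic expansion in the functions $e^{-(pa+n)t}$. Since $a$ is irrational, a record determines each coefficient at the sensor (Appendix A).

**Going around a complex blow-up time.** For fixed $n$, the sum over $p$ converges and continues to complex times at which the spatially constant solution blows up. The resulting monodromy generates a Lie algebra that preserves equality of records (Appendix B).

**Reading the field.** Long brackets turn the lowest frequencies of the solution into high-frequency carrier waves. Interactions of these carriers yield all tree-shaped invariants of the Fourier data (Appendix C). These invariants determine the solution up to an isometry, which $d+1$ sensors then remove (Appendix D).

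## 4 Benchmark Equations

The statements of this section, and Proposition 3, are proved in Appendix E.

**Fisher–KPP.** Let $f(u)=au(1-u)$ with $a>0$ irrational. Then $d+1$ independent sensors distinguish any two solutions with values in $[0,1]$.

**Allen–Cahn.** The equation $u_t=\varepsilon^2\Delta u+u-u^3$ on the unit torus rescales to (1) with $a=1/(2\pi^2\varepsilon^2)$. This is irrational for every rational $\varepsilon$, including the value $0.01$ used in [1].

**Corollary 4 (Allen–Cahn).** *Let $a$ be irrational, and consider solutions with values in $[-1,1]$. Every solution tending to $1$ or $-1$ is determined by its records at $d+1$ independent sensors. Of any two distinct, pointwise ordered initial states, at least one gives such a solution. These states form an open dense subset of $C(\mathbb T^d;[-1,1])$.*

On the two-dimensional unit torus, one may take the sensors $(0,0)$, $(\sqrt2,\sqrt3)$ and $(\sqrt5,\sqrt7)$ modulo one.

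**Physics-informed Tucker reconstruction.** Let $\Omega=[0,T]\times\mathbb T^d$, and let $H^m(\Omega)$ be the Sobolev RKHS of integer order $m>(d+5)/2$. Let $\mathcal F_r$ consist of the Tucker fields
$$w(t,x)=\sum_{p_1,\dots,p_d\le r}G_{p_1\dots p_d}(t)\prod_{i=1}^d\phi_{i,p_i}(x^{(i)})$$
with $|w|\le1$ and $\|w\|_{H^m}\le C_0$. We observe $y_{ij}=u(t_i,x_j)+\zeta_{ij}$. The times $t_i$ are i.i.d. from any atomless law on $[0,T]$, so whole intervals may be missing. The noise is i.i.d., centered, square integrable, and independent of the times.

**Corollary 5 (Consistency).** *Let $u$ tend to $\pm1$ as in Corollary 4, with $\|u\|_{H^m}\le C_0$, and let the sensors be independent. Let $\lambda>0$ and $r_n\to\infty$. If $\hat u_n$ minimizes*
$$\frac1n\sum_{i=1}^n\sum_{j=0}^d\big(w(t_i,x_j)-y_{ij}\big)^2+\lambda\|w_t-\Delta w-f(w)\|_{L^2(\Omega)}^2$$
*over $\mathcal F_{r_n}$ to within $1/n$, then $\hat u_n\to u$ in $C^2(\Omega)$ almost surely.*

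## 5 Conclusion

For relaxing reaction–diffusion fields, the equation eliminates the observation null space of $d+1$ fixed sensors. This number is optimal, and for $d\ge2$ it is finite only because the equation is nonlinear.

Three limitations remain. First, we prove uniqueness and consistency but no rate, and the inversion should be expected to be severely ill-conditioned. Second, we do not treat rational decay rates or Allen–Cahn solutions that converge to unstable equilibria. Third, Corollary 5 uses the exact residual and off-grid sensors, so it does not analyze the finite-difference implementation of [1].

## Appendix A. Long-time expansions

Assumptions 1)–3) hold throughout Appendices A–D. We write $e_k(x)=e^{ik\cdot x}$.

**Lemma A.1.** *A solution tending uniformly to $1$ has a uniform asymptotic expansion*
$$u-1\sim\sum_{p\ge1,\,n\ge0}e^{-(pa+n)t}w_{p,n},\qquad w_{1,n}=\sum_{|k|^2=n}c_ke_k,\tag{2}$$
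*with trigonometric polynomials $w_{p,n}$. This is the only formal solution of this form with the given coefficients $c=(c_k)$. Moreover, $c$ determines $u$, and $c_0\ne0$ if $u<1$.*

*Proof.* The exponents are distinct and tend to infinity. Put $w=u-1$ and $f_2(w)=f(1+w)+aw$. We use the algebra norm $\sum_k|\hat w(k)|$, and $\delta>0$ is arbitrarily small. Parabolic smoothing and linear stability give $w=O(e^{-(a-\delta)t})$.

Suppose $w=w^\flat+O(e^{-(ja-\delta)t})$, where $w^\flat$ is a finite sum of the stated form. Then
$$f_2(w)=f_2(w^\flat)+O(e^{-((j+1)a-\delta)t}),$$
and $f_2(w^\flat)$ has only terms with $p\ge2$. For these terms $-\Delta-(p-1)a-n$ is invertible. Hence a finite sum $w^\sharp$ solves $(\partial_t-\Delta+a)w^\sharp=f_2(w^\flat)$. By Duhamel's formula, $w-w^\sharp$ is a finite sum of free modes $c_ke^{-(a+|k|^2)t}e_k$ plus $O(e^{-((j+1)a-\delta)t})$. Induction gives (2). The same invertibility determines the terms with $p\ge2$ recursively.

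The difference $z$ of two such solutions satisfies $z_t=\Delta z-az+hz$, where $\|h\|_\infty$ decays exponentially. While $z\ne0$, the quotient $\mu=\|\nabla z\|_2^2/\|z\|_2^2$ obeys
$$\mu'=\frac{-2\|(\Delta+\mu)z\|_2^2-2\langle hz,(\Delta+\mu)z\rangle}{\|z\|_2^2}\le\tfrac12\|h\|_\infty^2.$$
Thus $\mu$ stays bounded, and $\|z\|_2$ has an exponential lower bound if it is ever nonzero. Equal expansions therefore force $z=0$.

In particular $c\ne0$ if $u<1$. Let $n$ be least with $w_{1,n}\ne0$. The recursion gives $w_{p,n'}=0$ for $n'<pn$, so $w_{1,n}$ is the leading coefficient in (2). It is nonpositive, which forces $n=0$. ∎

**Reduction for Theorem 1.** The "if" direction is immediate. For the converse, take $x_0=0$ and assume that the records agree. Solutions with analytic $f$ are analytic in $t>0$ [19, §3.4], so $u(t,0)=v(t,0)$ for all $t>0$.

The function $1-v\ge0$ solves a linear parabolic equation with bounded coefficients. Harnack's inequality gives
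$$\sup_x\big(1-v(t-1,x)\big)\le C\big(1-v(t,0)\big)\qquad(t\ge2),$$
so $v$ is relaxing. By the strong maximum principle, either $u=v=1$ or $u,v<1$. We assume the latter. The coefficients $c,c'$ of $u,v$ then satisfy $c_0=c_0'\ne0$. With a formal variable $q$, define
$$\varphi=\sum_{k\ne0}\gamma_kq^{|k|^2}e_k,\qquad\gamma_k=-\frac{c_k}{ac_0},$$
and define $\varphi',\gamma'$ from $v$ in the same way.

## Appendix B. Monodromy and equal records

**Tree series.** Let $\mathcal P$ be the space of trigonometric polynomials. Define the bilinear map $B_b$ by
$$B_b(e_k,e_l)=\mathbf 1_{\{k\cdot l=b\}}e_{k+l},$$
so that $\sum_bB_b$ is the ordinary product. A *tree* is an expression built with the maps $B_b$ from copies of a variable $F$, its *leaves*. The indices $b$ are its *labels*, and their sum is its *weight*.

A *tree series* is a formal linear combination of trees. It acts on $q\mathcal P[[q]]$ and has the form
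$$X(F)=\sum_{j\ge1}\frac1{j!}\sum_{k_1,\dots,k_j}X[k_1,\dots,k_j]\,\hat F(k_1)\cdots\hat F(k_j)\,e_{k_1+\dots+k_j}.$$
The symmetric symbol $X[\cdot]$ depends only on the products $k_i\cdot k_{i'}$ with $i\ne i'$. The part $X_s$ of weight $s$ retains the tuples with $\sum_{i<i'}k_i\cdot k_{i'}=s$.

Tree series are closed under composition and under the bracket $[Y,X]=DX\cdot Y-DY\cdot X$. Those with linear part $F$ form a group, and each is the time-one flow $\exp X$ of a tree series without linear part. These facts follow by induction on the number of leaves.

**Lemma B.1.** *There is a tree series $X$ without linear part such that:*

1. *$X[k,l]=\rho_{k\cdot l}$, where $\rho_s\ne0$ for $s\ne0$;*
2. *$X[k_1,k_2,k_3]=(a-2s)\rho_s$ if the triple has weight $s$ and contains an orthogonal pair;*
3. *$\varphi(0)=\varphi'(0)$, and $Y(\varphi)(0)=Y(\varphi')(0)$ for every iterated bracket $Y$ of the $X_s$.*

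*Proof.* **The formal solution.** Put $y=e^{-at}$, and let $U=1+c_0y+O(y^2)$ be the convergent power series solving $U_t=f(U)$. Substituting $U+f(U)e^{t\Delta}Z$ into (1) gives
$$dZ=\sum_{r\ge2}\sum_se^{2st}f^{(r)}(U)f(U)^{r-2}\,N_{r,s}(Z)\,dU,\tag{3}$$
where $N_{r,s}$ is the part of $F^r/r!$ of weight $s$.

Solve (3) recursively for a tree series $Z=F+\cdots$, integrating termwise in $t$. The divisors $2s-pa$ with $p\ge1$ are nonzero. Thus each tree of weight $s$ with at least two leaves receives the coefficient $e^{2st}$ times a convergent power series in $y$ without constant term.

Call $F,F'\in q\mathcal P[[q]]$ *matched* if
$$\big(e^{t\Delta}Z(F)\big)(0)=\big(e^{t\Delta}Z(F')\big)(0),\tag{4}$$
coefficientwise in $q$, for large $\operatorname{Re}t$. The coefficient of $q^n$ in $U-1+f(U)e^{t\Delta}Z(\varphi)$ is $e^{-nt}$ times a series in $y$. By uniqueness of formal solutions, it consists of the terms of (2) with that $n$. Hence $\varphi,\varphi'$ are matched.

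Only the linear part of $Z$ contributes integer exponents to (4). Therefore every matched pair satisfies $F(0)=F'(0)$.

**Two maps that preserve matching.** The shift $t\mapsto t-2\pi i/a$ fixes $y$. Its effect on (4) is to replace $F$ by $HF$, where $He_k=e^{2\pi i|k|^2/a}e_k$. So $H^{\pm1}$ preserves matching.

Next use $U$ as the variable. By (3), all coefficients continue analytically along paths avoiding the zeros of $f$. Let $\Gamma$ run from a point near $1$ to a large circle, once around it, and back. Since $\deg f\ge2$, the function $t=\int dU/f$ is holomorphic at $U=\infty$, with some value $t_\infty$. In particular it returns to its initial value along $\Gamma$.

The continuation $Z^\Gamma$ therefore solves the same equation (3). It follows that $\Theta=Z^{-1}\circ Z^\Gamma$ does not depend on $t$. Continuing (4) shows that $\Theta$ preserves matching. Define $X$ by $\Theta=\exp X$.

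**Part 3.** Each coefficient of $\exp(\tau X)$ is polynomial in $\tau$. Matching is preserved for $\tau\in\mathbb N$, hence for all $\tau$. Conjugating by $H^n$, the same holds for the flow of
$$X^{(n)}=\sum_se^{4\pi ins/a}X_s.$$
Differentiating group commutators proves part 3 for iterated brackets of the $X^{(n)}$. Only finitely many weights occur at each order in $q$, and the characters $n\mapsto e^{4\pi ins/a}$ are distinct. Their linear independence separates the $X_s$ in each slot.

**Part 1.** Write $Z_s=Z[k,l]$ for $k\cdot l=s$. Then $dZ_s=e^{2st}f''dU$, so
$$\rho_s=\oint_\Gamma e^{2st}f''dU=-2s\oint_\Gamma e^{2st}\frac{f'}f\,dU=-4\pi is(\deg f)e^{2st_\infty}.$$

**Part 2.** Let the triple $\kappa$ have inner products $s_1,s_2,0$, with $s=s_1+s_2$. Since $Z_0=f'(U)+a$, equation (3) gives
$$d\big(Z[\kappa]-Z_{s_1}Z_{s_2}\big)=e^{2st}\big((ff'')'+af''\big)dU.$$
Integration by parts shows that the period of this form is $(a-2s)\rho_s$. On the other hand, $Z^\Gamma=Z\circ\Theta$ and $\rho_0=0$ give
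$$Z^\Gamma[\kappa]=Z[\kappa]+\Theta[\kappa]+Z_{s_1}\rho_{s_2}+Z_{s_2}\rho_{s_1}.$$
Hence $\Theta[\kappa]=\rho_{s_1}\rho_{s_2}+(a-2s)\rho_s$. Finally, $\Theta=F+X+\frac12DX\cdot X+\cdots$ gives $\Theta[\kappa]=X[\kappa]+\rho_{s_1}\rho_{s_2}$. ∎

## Appendix C. From brackets to all trees

**Proposition C.1.** *$\tau(\varphi)(0)=\tau(\varphi')(0)$ for every tree $\tau$.*

We may assume that $\varphi,\varphi'$ are not both zero.

### C.1 Decomposition along the lowest frequencies

Let $\nu$ be the least value of $|k|^2$ in the supports of $\gamma$ and $\gamma'$. Let $\mathcal K_+$ and $\mathcal K_-$ be the sets of frequencies attaining it in the respective supports. We work with tuples indexed by $k\in\mathcal K_+\sqcup\mathcal K_-$. In components indexed by $\mathcal K_-$, read $\varphi',\gamma'$ for $\varphi,\gamma$. Write
$$\varphi=\sum_{p\in\nu^{-1}\mathbb Z}e_{pk}\psi_p,$$
where the frequencies of $\psi_p$ are orthogonal to $k$. All tuples below have this property. Operations act componentwise, real labels are allowed, and
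$$B_s(e_{pk}A,e_{p'k}A')=e_{(p+p')k}B_{s-\nu pp'}(A,A').\tag{5}$$
For $p\ne0$ put $\chi_p=q^{-\nu}\psi_p$. Then $\chi_{\pm1}\equiv\gamma_{\pm k}\pmod q$. Both values are nonzero because the solutions are real.

Fix $N\ge1$ and compute modulo $q^N$. The *scalars* are the elements of the algebra generated by $1$, $q$ and the tuples $\chi_p(0)$. This algebra is finite-dimensional over $\mathbb C$, so it contains the inverses of $\chi_{\pm1}(0)$. Put
$$g=\chi_{-1}(0)^{-1},\qquad\omega=\chi_1(0)\chi_{-1}(0),\qquad\eta_\pm=\frac{\chi_{\pm1}}{\chi_{\pm1}(0)}-1,\qquad\beta=\psi_0-\psi_0(0).$$
We call $\eta_+,\eta_-,\beta$ the *small leaves*. They are divisible by $q$ and vanish at the origin. The $\chi_p$ with $p\ne0,\pm1$ are the *ordinary leaves*.

Let $\mathcal B=I_0$ be the scalar span of $1$ and all trees in these leaves. For $j\ge1$, let $I_j$ be $q\mathcal B$ plus the scalar span of the trees with at least $j$ small leaves. Then $B_b(I_i,I_j)\subset I_{i+j}$ and $I_N=q\mathcal B$. Since $\varphi(0)=\varphi'(0)$,
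$$\psi_0-\beta=\varphi(0)-q^\nu\sum_{p\ne0}\chi_p(0)\in q\mathcal B.\tag{6}$$

Define
$$\Lambda(A)=\sum_{k\in\mathcal K_+}A_k(0)-\sum_{k\in\mathcal K_-}A_k(0).$$
It suffices to prove that $\Lambda(\mathcal B)=0$ for every $N$. Indeed, $\Lambda(1)=0$ gives $|\mathcal K_+|=|\mathcal K_-|\ne0$, and (5) gives $|\mathcal K_+|\tau(\varphi)(0)=|\mathcal K_-|\tau(\varphi')(0)$.

### C.2 Operations at high frequency

Let $M$ be a large integer. Implied constants may depend on $N$, but not on $M$. A *size* is a number $P\in\nu^{-1}\mathbb Z$ comparable to $M$. A tuple $A$ with frequencies $O(1)$ is *realized at size $P$* if
$$Y(\varphi)\equiv\sum_{\mathcal K_+}e_{Pk}A_k,\qquad Y(\varphi')\equiv\sum_{\mathcal K_-}e_{Pk}A_k\pmod{q^N}.$$
Here $Y$ must be a $\mathbb C[q]$-combination of terms $q^{-\nu j-O(1)}Y_j$, where $Y_j$ is a bracket of $j-1=O(M)$ of the $X_s$.

By Lemma B.1, realized tuples satisfy $\Lambda(A)=0$. Every tree in $Y_j$ has at least $j$ leaves. Hence $Y$ and its first two derivatives at $\varphi$ involve only powers of $q$ with exponent at least $-O(1)$.

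Write $X_s(\cdot,\dots,\cdot)$ for the multilinear maps with symbol $X_s[\cdot]$, and put $\Psi_p=e_{pk}\psi_p$. For $A,A'$ at sizes $P,Q$, for fixed $p\ne0$ and for bounded $b$, define $T_p$ and $S_b$ by
$$e_{(P+p)k}T_pA=q^{-\nu}\sum_s\frac1{\rho_s}\sum_{r\ge1}\frac1{r!}\sum_{p_1+\dots+p_r=p}X_s(e_{Pk}A,\Psi_{p_1},\dots,\Psi_{p_r}),$$
$$e_{(P+Q)k}S_b(A,A')=\frac1{\rho_s}\sum_{r\ge0}\frac1{r!}\sum_{p_1+\dots+p_r=0}X_s(e_{Pk}A,e_{Qk}A',\Psi_{p_1},\dots,\Psi_{p_r}).$$
The first formula involves only $s=\nu Pp+O(1)$. In the second, $s=\nu PQ+b$. All arguments of $X_s$ will have integer frequencies, so terms with non-integer $s$ vanish. Put $S=\sum_bS_b$.

**Lemma C.2.** *If $A,A'$ are realized at sizes $P,Q$, then $T_pA$ and $S_b(A,A')$ are realized at sizes $P+p$ and $P+Q$. The operators $T_{\pm1}$ may be applied $O(M)$ times, as long as the size stays comparable to $M$.*

*Proof.* Let $Y,Y'$ realize $A,A'$. For $s=\nu Pp+O(1)$, the order of $X_s(\varphi)$ in $q$ tends to infinity with $M$. Thus
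$$q^{-\nu}[Y,X_s](\varphi)\equiv q^{-\nu}DX_s(\varphi)Y(\varphi).$$
Each surviving term has weight $\nu P\sum p_i+O(1)$, which forces $\sum p_i=p$. Dividing by $\rho_s$ and summing over $s$ realizes $T_pA$.

For $s=\nu PQ+b$, the bracket $[Y,[Y',X_s]](\varphi)$ equals $D^2X_s(\varphi)[Y(\varphi),Y'(\varphi)]$ plus five terms. Each of these contains $X_s(\varphi)$ or $DX_s(\varphi)G$, where $G$ is $Y(\varphi)$, $Y'(\varphi)$ or $DY'(\varphi)Y(\varphi)$. At bounded order in $q$, the frequencies of $G$ are $O(M)$. They produce weights $O(M)$, whereas $s$ is comparable to $M^2$. So the five terms vanish modulo $q^N$.

In the remaining term, components $k,k'$ produce weight $PQ\,k\cdot k'+O(M)$. This forces $k=k'$, and then $\sum p_i=0$. Hence $S_b(A,A')$ is realized.

Finally, modulo $q$ the operators $T_{\pm1}$ multiply by $\gamma_{\pm k}$. Along any sequence of them, a surviving monomial changes its frequency orthogonal to $k$ fewer than $N$ times. Frequencies therefore stay bounded, and the constant in $q^{-\nu j-O(1)}$ does not change. ∎

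Each $\psi_p$ with $p\ne0$ carries a factor $q^\nu$. By (5) and (6), the only corrections to the leading terms of $T_p$ and $S_b$ that survive modulo $q\mathcal B$ have extra leaves $\beta$. Thus, for $A\in I_i$ and $A'\in I_j$,
$$T_pA\equiv\chi_pA\pmod{I_{i+1}},\qquad S_b(A,A')\equiv B_b(A,A')\pmod{I_{i+j+1}}.\tag{7}$$
For arbitrary tuples, the same congruences hold modulo $q$.

The correction with exactly one extra $\beta$ has coefficient $a-2s$ whenever one of the other two arguments has frequency parallel to $k$. This is Lemma B.1(2).

### C.3 Carrier waves

Put $\xi_\pm=\eta_\pm+(a+\nu)\beta$, $\xi=\xi_-$ and $\ell=\xi_++\xi_-$. The elements $\ell,\xi,\beta$ span the small leaves over $\mathbb C$.

**Lemma C.3.** *For every integer size $P$ and $\epsilon\in\{0,1\}$, some element*
$$C_{P,\epsilon}\in g^P\omega^\epsilon\big(1+\epsilon\ell-P\xi-(a+\nu P^2)\beta\big)+I_2$$
*is realized at size $P$.*

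*Proof.* **A first approximation.** Put $Y_2=2X_\nu/\rho_\nu$ and $Y_{j+1}=[Y_j,X_{j\nu}]/\rho_{j\nu}$. For $j\ge2$ we have $X_{j\nu}(\varphi)=O(q^{2\nu+1})$. Induction therefore gives
$$q^{-\nu P}Y_P(\varphi)=\sum_{\mathcal K_+}\gamma_k^Pe_{Pk}+O(q),$$
and likewise for $\varphi'$.

Consider a monomial surviving modulo $q^N$, with leaves $k_1,\dots,k_j$ and total frequency $K$. We have $j\ge P$ and $n=\sum|k_i|^2<\nu P+N$. So $j=P+O(1)$, and the leaves are bounded. Since $Y_P$ has weight $\nu P(P-1)/2$,
$$|K|^2=\nu P^2+O(1),\qquad\sum_{i<i'}|k_i-k_{i'}|^2=jn-|K|^2=O(P).$$
Hence all but $O(1)$ leaves equal one vector $k$, necessarily with $|k|^2=\nu$. Then $K=Pk+m$ with $m=O(1)$, and the first equation forces $m\perp k$. Thus a tuple congruent to $\gamma_k^P$ modulo $q$ is realized.

Modulo $q$, the operator $T_{-1}T_1$ multiplies by $\gamma_k\gamma_{-k}$. Applying an interpolating polynomial in it, we realize a tuple $A^0\equiv\gamma_{-k}^{-P}\pmod q$ at size $P$. This tuple need not lie in $\mathcal B$.

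**Profiles.** Say that an element of $\sigma(1+L-(a+\nu P^2)\beta)+I_2$ at size $P$ has scalar $\sigma$ and *profile* $L$, where $L$ is a linear combination of small leaves.

The operator $T_{\pm1}$ multiplies the scalar by $\chi_{\pm1}(0)$ and adds $\eta_\pm+(a\mp2\nu P)\beta$ inside the parentheses. After accounting for the new size, it adds $\xi_\pm$ to the profile. Similarly, $S$ contributes $(a-2\nu PQ)\beta$, so it multiplies scalars and adds profiles.

Consider the symmetric bilinear map $E=T_{-1}^PS$ from pairs at size $P$ to size $P$. If $A$ has scalar $g^P$ and profile $-P\xi$, then so does $E(A,A)$.

**Newton iteration.** Put $\mathcal N(A)=2A-E(A,A)$. This map preserves realizability. It also preserves the class with scalar $g^P$ and profile $-P\xi$.

Modulo $q$ we have $E(A,A')\equiv\gamma_{-k}^PAA'$. So $\mathcal N$ preserves the set of tuples congruent to $\gamma_{-k}^{-P}$, and on this set
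$$\mathcal N(A)-\mathcal N(A')=2(A-A')-E(A+A',A-A')$$
has higher order in $q$ than $A-A'$. After $N$ iterations, $A^0$ and $g^P(1-P\xi-(a+\nu P^2)\beta)$ therefore have the same image. Call it $C_{P,0}$, and put $C_{P,1}=T_{-1}T_1C_{P,0}$. ∎

### C.4 Connected trees

Call $A\in I_j$ *accessible in degree $j$* if there is $p_0$ such that, for all large $M$, an element of $g^MA+I_{j+1}$ is realized at size $M+p_0$.

On $I_j/I_{j+1}$, the operators $T_{-1}$ and $T_{-1}T_1$ multiply by $g^{-1}$ and $\omega$. Also, $\omega^{-1}$ is a polynomial in $\omega$. So a factor $g^P\omega^i$ at size $P+p_0$, with $M\le P=O(M)$ and $i\le2$, can be normalized to $g^M$ at size $M+p_0$. We do this before taking linear combinations, and omit these factors below.

A tree is *connected* if all its labels are nonzero.

**Lemma C.4.** *Every product of factors $\chi_p$ and connected trees, none of which is a single small leaf, is accessible. Its degree is the number of small leaves in the trees.*

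*Proof.* By Lemma C.3, $1$ is accessible. By (7), accessibility is preserved by multiplication by $\chi_p$, by each $B_b$, and by products, with degrees adding. It remains to treat $B_b(A,\lambda)$ and $B_b(\lambda,\lambda')$, where $b\ne0$, $A$ is accessible, and $\lambda,\lambda'$ are small leaves. Note that such a $B_b$ vanishes when either argument is a scalar.

**Attaching a small leaf.** Let $A$ have degree $j$, and take its realization at size $P=M+p_0$. Apply $S_b$ to this realization and $C_{Q,\epsilon}$. Modulo $I_{j+2}$, the result is
$$B_b\big(A,\ \epsilon\ell-Q\xi-(\nu Q^2+2s)\beta\big),\qquad s=\nu PQ+b.$$
This includes the correction $(a-2s)B_b(A,\beta)$. Interpolate at $Q=M,2M,3M$ and $\epsilon=0,1$. The coefficient of $Q^2$ gives $B_b(A,\beta)$, that of $Q$ then gives $B_b(A,\xi)$, and that of $\epsilon$ gives $B_b(A,\ell)$.

**Joining two small leaves.** Modulo $I_3$, the element $S_b(C_{P,\epsilon},C_{Q,\epsilon'})$ is
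$$B_b\big(\epsilon\ell-P\xi-(\nu P^2+2s)\beta,\ \epsilon'\ell-Q\xi-(\nu Q^2+2s)\beta\big)+hB_b(\beta,\beta).$$
The number $h$ involves the quartic symbol at $(Pk,Qk,m,m')$, where $m,m'\perp k$ and $m\cdot m'=b$. It therefore depends only on $PQ$ and $b$.

Take $(P,Q)=(M,12M),(2M,6M),(3M,4M)$, so that $PQ$, $s$ and $h$ are the same in all three cases. For $\epsilon=\epsilon'=0$ the expression is
$$PQ\,B_b(\xi,\xi)+(P+Q)(\nu PQ+2s)B_b(\xi,\beta)+\big(2\nu s(P+Q)^2+h'\big)B_b(\beta,\beta),$$
with $h'$ also the same in all three cases. The three values of $P+Q$ are distinct. Interpolation gives $B_b(\beta,\beta)$, $B_b(\xi,\beta)$ and $B_b(\xi,\xi)$.

Taking $(\epsilon,\epsilon')=(1,0)$ and interpolating in $Q$ then gives $B_b(\ell,\xi)$ and $B_b(\ell,\beta)$. Taking $(1,1)$ gives $B_b(\ell,\ell)$. ∎

**Lemma C.5.** *Every tree is a linear combination of products of connected trees with the same leaves in total.*

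*Proof.* Fix $b\ne0$ and three frequencies with inner products $s_{12},s_{13},s_{23}$ of sum $s$. Let $\delta_b$ be the indicator of $\{b\}$. Put $h_s(r)=\delta_b(r)-r\delta_b(s)/b$, which vanishes at $r=0$ and at $r=s$. Then
$$\delta_b(s_{13}+s_{23})-\delta_b(s_{13})-\delta_b(s_{23})=h_s(s_{13}+s_{23})-h_s(s_{13})-h_s(s_{23}).$$
Consequently
$$B_b(A_1A_2,A_3)-A_2B_b(A_1,A_3)-A_1B_b(A_2,A_3)$$
is a combination of connected trees in $A_1,A_2,A_3$. The combination is finite on given trigonometric polynomials.

We claim that $B_b$, applied to two products with $n$ connected factors in total, is a combination of products with fewer than $n$ connected factors. This is clear for $n=2$. For $n>2$, split one argument as $A_1A_2$ and use the identity. The induction hypothesis applies first to each inner map and then to each outer map.

Finally, $B_0(A,A')=AA'-\sum_{b\ne0}B_b(A,A')$. Induction on the tree completes the proof. ∎

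### C.5 Proof of Proposition C.1

By induction on $N$, we may assume $\Lambda(q\mathcal B)=0$, that is, $\Lambda(I_N)=0$. We show that $\Lambda(I_{j+1})=0$ implies $\Lambda(I_j)=0$.

By Lemma C.5, it suffices to consider a monomial in the $\chi_p(0)$ times a product of connected trees with $j$ small leaves. If one factor is a single small leaf, the value at the origin is zero. Otherwise replace each $\chi_p(0)$ by $\chi_p$, which does not change $\Lambda$.

The resulting element $A$ is accessible by Lemma C.4. Hence $\Lambda(g^MA)=0$ for all large $M$. Since $g$ is invertible in a finite-dimensional algebra, $1$ is a linear combination of these powers of $g$. Thus $\Lambda(A)=0$. Descending to $j=0$ gives $\Lambda(\mathcal B)=0$. ∎

## Appendix D. Reconstruction of the field

**Proof of Theorem 1.** For $p\ge2$, consider the tree that joins $p$ leaves one at a time, with labels $n,2n,\dots,(p-1)n$. Its leaves and total frequency $K$ satisfy
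$$\sum|k_i|^2+np(p-1)=|K|^2\le p\sum|k_i|^2,$$
with equality only if all $k_i$ coincide. Its value at $\varphi$ is therefore $q^{pn}\sum_{|l|^2=n}\gamma_l^pe_{pl}$ plus terms of higher order.

Let $k_1,\dots,k_r$ list the support of $\gamma$ in a ball centered at the origin. Form $r$ such trees, with $n_i=|k_i|^2$ and $p_i$ leaves. Join them successively, using the label $\sum_{i'<i}p_ip_{i'}\,k_i\cdot k_{i'}$ for the $i$-th tree.

Suppose $p_r\ge2$ and all ratios $p_i/p_{i+1}$ are sufficiently large. At order $q^{\sum p_in_i}$, the labels then force $l_i\cdot l_{i'}=k_i\cdot k_{i'}$ for all $i,i'$. Proposition C.1 gives
$$\sum_l\prod_i\gamma_{l_i}^{p_i}=\sum_l\prod_i(\gamma'_{l_i})^{p_i},$$
where $l=(l_1,\dots,l_r)$ ranges over the integer tuples with the same Gram matrix as $(k_i)$.

Apply the independence of distinct geometric sequences to $p_1$, then to $p_2$, and so on. Some such tuple must satisfy $\gamma'_{l_i}=\gamma_{k_i}$ for all $i$. Choose $R\in O(d)$ with $Rk_i=l_i$. Exchanging $\gamma$ and $\gamma'$ shows that their supports have equally many points in the ball. Extending coefficients by zero off the lattice, we obtain $\gamma'_{Rk}=\gamma_k$ throughout the ball.

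As the ball grows, the sets of such $R$ are nonempty, compact and decreasing. Hence one $R$ satisfies $c'_{Rk}=c_k$ for all $k$.

For $n\in\mathbb Z^d$, translation by $2\pi R^{-1}n$ preserves $c$, and so preserves $u$ by Lemma A.1. Thus $u(t,R^{-1}x)$ is a periodic solution with coefficients $c'$. By the same lemma it equals $v$. ∎

**Proof of Theorem 2: sufficiency.** Translate the sensors and solutions so that all coordinates of $x_0,\dots,x_d$ are linearly independent in the $\mathbb Q$-vector space $\mathbb R/\pi\mathbb Q$. Theorem 1 gives $R_j\in O(d)$ with
$$c'_{R_jk}\,e_{R_jk}(x_j)=c_k\,e_k(x_j).\tag{8}$$
Let $V,V'$ be the spans of the supports of $c,c'$. If some $R_j$ is the identity on $V$, then $c=c'$ and $u=v$. Suppose that none is.

Let $J,J'$ be the parts of the supports in a ball large enough that they span $V,V'$. Each $R_j$ maps $J$ onto $J'$. Choose $\mathbb Q$-linear maps $\lambda_i:\mathbb R/\pi\mathbb Q\to\mathbb Q^d$ with $\lambda_i(k\cdot x_j)=\delta_{ij}k$ for $k\in\mathbb Z^d$. Taking arguments in (8) gives
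$$\lambda_i(\arg c'_{R_jk})-\lambda_i(\arg c_k)=\delta_{ij}(k-R_jk),\qquad k\in J.$$
Project orthogonally in $\ell^2(J;\mathbb R^d)$ onto the restrictions of linear maps. Composition with $R_j$ intertwines this projection with the one for $J'$. We obtain linear maps $G_i$ on $V$ and $G_i'$ on $V'$ such that
$$G_i'R_j-G_i=\delta_{ij}(I-R_j)\quad\text{on }V.\tag{9}$$
In particular the restrictions $R_j|_V$ are pairwise distinct. For $d=1$ this is already impossible, since both equal $-I$.

For $d\ge2$, choose any linear functionals $z_j$ with $h_j=z_j(I-R_j)|_V\ne0$. The $d+1$ functionals $z_iG_i'$ satisfy a nontrivial relation $\sum_i\alpha_iz_iG_i'=0$. By (9),
$$\alpha_jh_j=-\sum_i\alpha_iz_iG_i\qquad\text{for every }j.$$
So the $h_j$ are proportional, whatever the choice of the $z_j$. Hence all $R_j$ fix one hyperplane of $V$ pointwise. At most two isometries $V\to V'$ do so, but we have $d+1\ge3$ distinct ones. This is a contradiction.

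**Proof of Theorem 2: necessity.** Given $x_1,\dots,x_d$, take the initial states
$$1-2\delta\pm\delta\prod_{j=1}^d\sin\big(x^{(j)}-x_j^{(j)}\big).$$
For small $\delta>0$, both solutions are relaxing. Reflection of the $j$-th coordinate through $x_j$ exchanges the two solutions and fixes $x_j$. Their records therefore agree. ∎

## Appendix E. Obstructions and benchmark equations

**Proof of Proposition 3.** For $d\ge2$, the number of representations of an integer as a sum of $d$ squares is unbounded. Hence some real eigenfunction $\psi$, with $-\Delta\psi=n\psi$ and $|\psi|\le1$, vanishes at all sensors. For affine $f$, the solutions $1-e^{-at}(2\pm e^{-nt}\psi)$ have equal records.

For grid sensors, use the initial states $1-2\delta\pm\delta\sin(Lx^{(1)})$. Reflection of the first coordinate through any grid point exchanges them. ∎

**Fisher–KPP.** A nonzero solution with values in $[0,1]$ is positive for $t>0$, and it is relaxing by comparison with $U_t=f(U)$. Theorem 2 applies to it. Positivity distinguishes it from the zero solution.

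**Proof of Corollary 4.** The first statement follows from Theorem 2 and the symmetry $u\mapsto-u$. The others are of a type familiar for monotone systems [21], and we include a direct proof. We use Simon's theorem that every bounded solution of (1) with analytic $f$ converges to an equilibrium [20].

Suppose distinct ordered solutions $u<v$ converge to equilibria $\bar u\le\bar v$, neither equal to $\pm1$. Both take values in $(-1,1)$. Both have a zero, because $\int f(\bar u)=\int f(\bar v)=0$.

If $\bar u\ne\bar v$, then $\bar u<\bar v$. The set of shifts $h$ with $\bar u(\cdot+h)<\bar v$ is open. It is also closed: contact would force equality by the strong maximum principle, whereas the two means differ. Hence $\max\bar u<\min\bar v$, which is impossible.

So $\bar u=\bar v$. The top eigenvalue of $\Delta+f'(\bar u)$ is positive, since either $\bar u=0$ or some derivative of $\bar u$ is a sign-changing null vector. Testing $v-u>0$ against the positive top eigenfunction gives exponential growth for large $t$. This contradicts $v-u\to0$.

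Openness follows from the stability of $\pm1$. Density follows by considering the ordered states $(1-\delta)u_0\pm\delta$. ∎

**Proof of Corollary 5.** The set of fields with $|w|\le1$ and $\|w\|_{H^m}\le C_0$ is compact in $C^2(\Omega)$. By the uniform law of large numbers, the objective converges uniformly on this set, almost surely, to a constant plus
$$\mathcal L(w)=\sum_j\mathbb E\,|w(t_1,x_j)-u(t_1,x_j)|^2+\lambda\|w_t-\Delta w-f(w)\|^2_{L^2(\Omega)}.$$
Take spatial Fourier truncations of $u$ with at most $r_n$ modes per coordinate, and divide each by its supremum norm if that exceeds one. These lie in $\mathcal F_{r_n}$ and converge to $u$ in $C^2$. Hence every limit point $v$ of $(\hat u_n)$ satisfies $\mathcal L(v)=0$.

Such a $v$ solves the equation and extends to a global solution with values in $[-1,1]$. It agrees with $u$ at all sensors on an uncountable set of times, which has an accumulation point in $(0,T)$. Corollary 4 gives $v=u$. ∎
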